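# Hybrid Reinforcement Learning with Biased Offline Data: Minimax Regret for Every Coverage and Bias Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax rates of purely online and purely offline reinforcement learning in tabular MDPs are well understood. Much less is known when an online learner also holds offline data that cover the MDP unevenly and come from a shifted environment. We determine the minimax regret of this hybrid problem up to a single logarithmic factor. The result holds for every number of episodes, every vector of offline sample sizes and every vector of bias bounds, with no burn-in term. The rate is the value of an optimal split of the state–action pairs into those learned online and those taken from the offline data. Our algorithm does not need to be given this split. It takes, at each pair, the minimum of an online confidence bound and a bias-corrected offline one, following the hybrid combinatorial bandit method of Zhou, Zhang, Chen and Kong. We also prove a gap-dependent bound, in which offline error below a logarithmic fraction of a pair's suboptimality gap costs nothing.

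## 1 Introduction

Episodic tabular Markov decision processes (MDPs) are the basic model for measuring the cost of exploration in reinforcement learning (RL). A learner faces $S$ states, $A$ actions and $H$ steps per episode, and interacts for $K$ episodes. We normalize the total reward of an episode to $[0,1]$.

In the *online setting*, the minimax regret is $\min\{K,\sqrt{SAHK}\}$ up to logarithmic factors (Azar et al., 2017; Zhang et al., 2024). Every state–action pair contributes to this cost. In the *offline setting*, the learner pays nothing for exploration, but it cannot repair pairs that its data miss or misrepresent.

The *hybrid setting* combines the two resources. For example, a simulator may be accurate in one region, slightly wrong in another and unavailable in a third. Biased offline data have been analyzed in multi-armed bandits (Cheung and Lyu, 2024) and in combinatorial bandits with triggered arms (Zhou et al., 2025). For MDPs, upper bounds are known under various coverage and shift assumptions. To our knowledge, the minimax regret as a function of the individual sample sizes has remained open, even for unbiased data.

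Our starting point is the method of Zhou et al. (2025). They keep two confidence bounds per arm and use the smaller one. In the analysis, they allocate the regret of an action among the arms it triggers, and rely on the offline data of an arm when its bias is below its share. A policy likewise triggers the state–action pairs on its trajectory.

Two obstacles prevent this analogy from giving the right rate. First, adding confidence radii along a trajectory loses a factor $\sqrt H$. Second, the value function is computed from the data, so the usual uniform concentration introduces extra terms polynomial in $S$. These terms can dominate when good offline data make the leading term small. We therefore ask:

*(1) Which state–action pairs should be learned online, and which can be taken from biased offline data?*

*(2) What is the minimax regret for an arbitrary profile of sample sizes and bias bounds?*

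Our contributions are as follows.

**Problem Formulation.** Each pair $x=(h,s,a)$ has its own number $N_x$ of offline samples and its own bias bound $\Delta_x$. We impose no coverage condition and no lower bound on the shift.

**Algorithm Design.** We propose *hybrid UCBVI*, which takes the minimum of two exponential-utility confidence bounds at every pair. It withholds the online data of a pair until they outweigh the offline data. Consequently, only pairs that are really learned online contribute to the statistical price of adaptivity.

**Theoretical Analysis.** Let $\mathcal X_h$ be the set of pairs at step $h$, and let $\mathcal X=\bigcup_h\mathcal X_h$. Define

$$
\gamma=\min\left\{K,\ \min_{U\subseteq\mathcal X}\left[\sqrt{|U|K}+K\sqrt{\sum_{h=1}^H\max_{x\in\mathcal X_h\setminus U}\frac1{N_x}}+K\sum_{h=1}^H\max_{x\in\mathcal X_h\setminus U}\Delta_x\right]\right\}.\tag{1}
$$

We prove that the minimax regret is $\gamma$, up to one logarithmic factor, for all $S,A\ge2$ and all $H,K,N,\Delta$. We also give an upper bound that adapts to the gaps and the reachability structure of the MDP.

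## 2 Related Work

**Online RL.** Azar et al. (2017) obtained the minimax rate for large $K$, and Domingues et al. (2021) give the lower bound for step-dependent transitions. Zhang et al. (2024) removed the burn-in cost. They estimate the model from disjoint doubling batches and take a union bound over the possible schedules of model updates. We use both devices. Our addition is to make the size of this union bound depend only on the pairs learned online.

Other ingredients also have precedents. Exponential utilities appear in optimistic planning (O'Donoghue, 2021) and in risk-sensitive RL (Fei et al., 2021). Bonuses of order $1/n$ are used by Lee and Oh (2025). Subtracting a share of the gap from each error term is the reverse amortization of Wang and Chen (2017), and is related to the clipping of Simchowitz and Jamieson (2019). Liu et al. (2024) formalize episodic RL as a combinatorial bandit with triggered arms.

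**Offline RL.** Pessimistic algorithms are minimax optimal under single-policy concentrability (Xie et al., 2021; Li et al., 2024). These guarantees concern data drawn from the target environment.

**Hybrid Bandits and RL.** The minimum of two confidence bounds is the MIN-UCB rule of Cheung and Lyu (2024), which Zhou et al. (2025) extend to triggered arms. Han et al. (2026) treat linear contextual bandits. Zhang and Wang (2021) use a similar rule to share data among concurrent RL tasks.

With unbiased data, hybrid RL has been studied by Xie et al. (2021), Song et al. (2023), Wagenmaker and Pacchiano (2023), and Li et al. (2023). Tan and Xu (2024) bound regret through a partition into an offline and an online region, which is a precursor of the split in (1).

With shifted data, Qu et al. (2025) study policy identification when every nonzero shift is bounded away from zero. The closest regret bounds are those of Chen et al. (2022) for tabular MDPs and Zhang and Sinclair (2026) for linear mixture MDPs. We compare with them in Section 6.

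## 3 Problem Setup

The state set $\mathcal S$ has size $S$ and the action set $\mathcal A$ has size $A$. We call $x=(h,s,a)$ a *pair* and $\mathcal X_h$ a *layer*, and write $m=|\mathcal X|=SAH$. Each pair has an unknown law $P_x$ on outcomes $(r,s')\in[0,1]\times\mathcal S$. Episode $k=1,\dots,K$ proceeds as follows.

*1.* The learner chooses, possibly at random, a deterministic Markov policy $\pi_k$.

*2.* The environment draws $s_1$ from a fixed unknown distribution $\rho$.

*3.* For $h=1,\dots,H$, the learner visits $x_h=(h,s_h,\pi_k(h,s_h))$ and observes a fresh outcome $(r_h,s_{h+1})\sim P_{x_h}$.

We use the usual value functions $V_h^\pi$, $V_h^*$ and $Q^*$, and set $J(\pi)=\mathbb E_{s\sim\rho}V_1^\pi(s)$ and $J^*=\max_\pi J(\pi)$. The probability that $\pi$ visits $x$ is denoted by $d^\pi(x)$.

Before the first episode, the learner receives $N_x\ge0$ outcomes from an unknown law $P_x^{\rm off}$, for each $x$. The integers $N_x$ are fixed and all these outcomes are independent, as in the bandit formulations. Their empirical law is $\hat P_x^{\rm off}$.

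**Bias control.** The learner knows numbers $\Delta_x\in[0,1]$ such that

$$\mathrm{TV}(P_x^{\rm off},P_x)\le\Delta_x\qquad\text{for all }x\in\mathcal X.$$

The choice $\Delta_x=1$ is always valid.

**Definition 1 (Regret).** The regret is $\mathrm{Reg}(K)=\mathbb E\sum_{k=1}^K(J^*-J(\pi_k))$. The expectation includes the offline data.

**Condition 1 (Bounded total reward).** In the online MDP, from every step and state and under every policy, the remaining rewards sum to at most $1$ almost surely.

The *minimax regret* is the infimum over learners of the largest regret over all $(\rho,P,P^{\rm off})$ satisfying Condition 1 and the bias bounds. We use the conventions $1/0=\infty$, $0\cdot\infty=0$ and $\max\emptyset=0$. Logarithms are natural unless a base is shown.

*Remark 1. Condition 1 is the normalization of Jiang and Agarwal (2018). If rewards only satisfy $r_h\in[0,1]$, we can divide them by $H$. All our upper bounds then hold after multiplication by $H$.*

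## 4 The Hybrid UCBVI Algorithm

For a law $p$, a function $f$ and $\theta>0$, define the exponential mean

$$\mathcal E_\theta(p,f)=\frac1\theta\log\mathbb E_p\,e^{\theta f}.$$

It is monotone in $f$. For a target accuracy $\eta>0$, define the *offline error* and the *effective offline sample size* of $x$ by

$$\omega_x(\eta)=\frac1{\eta N_x}+\Delta_x,\qquad N_x'(\eta)=\max\left\{1,\frac1{\eta\,\omega_x(\eta)}\right\}.\tag{2}$$

---

**Algorithm 1: Hybrid UCBVI**

**Input:** offline data, bias bounds $\Delta$, number of episodes $K$, and $\eta_0\in(0,1]$, with default $\eta_0=1/K$.

Set $\Lambda=2mK/\eta_0$ and $L=8\log\Lambda$. Start a stage with $\eta=\eta_0$.

At the start of each stage, set $\theta=L\eta$, discard all online data, and set $n_x=b_x=0$ for all $x$.

**For** each episode:

1. Set $V_{H+1}=0$. For $h=H,\dots,1$, let $f_{h+1}(r,s')=r+V_{h+1}(s')$ and compute, for all $x\in\mathcal X_h$ and $s\in\mathcal S$,
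$$
\begin{aligned}
\mathrm{UCB}^{\rm on}(x)&=\mathcal E_\theta(\hat P_x^{\rm on},f_{h+1})+\frac{10}{\eta b_x}&&(=\infty\text{ if }b_x=0),\\
\mathrm{UCB}^{\rm off}(x)&=\mathcal E_\theta(\hat P_x^{\rm off},f_{h+1})+\frac{10}{\eta N_x}+2\Delta_x&&(=\infty\text{ if }N_x=0),\\
Q(x)&=\min\{\mathrm{UCB}^{\rm on}(x),\mathrm{UCB}^{\rm off}(x),1\},\\
V_h(s)&=\max_aQ(h,s,a).
\end{aligned}
$$
2. Play a policy that is greedy with respect to $Q$.
3. For each visited pair $x$, increase $n_x$ by one. If now $n_x=2b-1$ for some $b\in\{1,2,4,\dots\}$ with $b\ge N_x'(\eta)$, *release* a batch: set $b_x=b$, and let $\hat P_x^{\rm on}$ be the empirical law of the last $b$ outcomes at $x$.
4. If $\Phi:=\sum_x\min\{1,n_x/N_x'(\eta)\}>\eta^2K$, double $\eta$ and start a new stage.

---

Both confidence bounds are optimistic with high probability, so their minimum is optimistic too. The minimum is taken separately at each pair. One plan can therefore use offline data in some places and online data in others.

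The exponential mean exceeds the ordinary mean by roughly $\theta/2$ times the variance. These excesses combine along a trajectory to $O(\theta)$, regardless of $H$. What remains is a cost per visit of order $1/(\eta b_x)$ for online data and $\omega_x(\eta)$ for offline data. Step 3 releases an online batch only when it is the cheaper source.

The potential $\Phi$ is a fractional count of the pairs being learned online. Step 4 balances the accuracy cost $\eta K$ against the learning cost $\Phi/\eta$. The algorithm runs in time polynomial in $m$, $K$ and the size of the offline data.

## 5 Theoretical Analysis

We begin with a bound that depends on the MDP, and then derive the minimax rate. All proofs are in the appendix.

### 5.1 Gap-Dependent Bound

**Definition 2 (Gap).** For $x=(h,s,a)$, let $\mathrm{gap}(x)=V_h^*(s)-Q^*(x)$.

**Theorem 1 (Gap-Dependent Regret Bound).** *Under Condition 1, Algorithm 1 with $\eta_0=1/K$ satisfies, for every $\eta>0$ and every $U\subseteq\mathcal X$,*

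$$
\mathrm{Reg}(K)\le600L\left[1+2\eta K+\frac{2|U|}{\eta}+K\max_\pi\sum_{x\notin U}d^\pi(x)\left(\omega_x(\eta)-\frac{\mathrm{gap}(x)}{600L}\right)_+\right],
$$

*where $L=8\log(2SAHK^2)$.*

Neither $\eta$ nor $U$ is an input, so the algorithm competes with their best values. Each pair in $U$ pays the price of being learned online. Each other pair pays for its offline error, in proportion to how often it can be visited.

To see the threshold behind the bound, take

$$U=\left\{x:\ \omega_x(\eta)>\frac\eta H+\frac{\mathrm{gap}(x)}{600L}\right\}.$$

The regret is then $O(L(1+\eta K+|U|/\eta))$. Each pair is allotted a $1/H$ share of the target accuracy and a share of its own gap. It drops out of the learning cost when its offline error fits within this allotment. This is the MDP counterpart of the threshold of Zhou et al. (2025). The share of the gap loses only a logarithmic factor, although each policy triggers $H$ pairs.

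### 5.2 Gap-Independent Bound

**Theorem 2 (Gap-Independent Regret Bound).** *Let $\gamma$ be given by (1). Under Condition 1, Algorithm 1 with $\eta_0=1/K$ satisfies*

$$\mathrm{Reg}(K)\le2400\,(1+4\gamma)\log(2SAHK^2).$$

*With $\eta_0=\gamma/K$, it satisfies $\mathrm{Reg}(K)\le2400\,\gamma\log(2SAHK^2/\gamma)$.*

**Theorem 3 (Lower Bound).** *Let $S,A\ge2$, and let $H,K,N,\Delta$ be arbitrary. For every learner that interacts for $K$ episodes and then outputs a policy $\hat\pi$, there is an instance satisfying Condition 1 and the bias bounds on which*

$$\mathbb E[J^*-J(\hat\pi)]\ge\frac{\gamma}{576K}.$$

*Consequently, the minimax regret is at least $\gamma/576$.*

*If Condition 1 is replaced by $r_h\in[0,1]$, and $S\ge3$ and $H\ge2$, the minimax regret is at least $H\gamma'/1152$. Here $\gamma'$ is (1) computed from the first $\lfloor H/2\rfloor$ layers.*

Under Condition 1, the two theorems give, for every profile,

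$$\frac{\gamma}{576}\ \le\ \text{minimax regret}\ \le\ 2400\,\gamma\log\frac{2SAHK^2}{\gamma}.$$

They also determine the minimax error of policy identification, which is $\gamma/K$ up to the same factor. For the upper bound, output one of $\pi_1,\dots,\pi_K$ uniformly at random.

The three terms of (1) accumulate differently. Online learning costs $\sqrt{|U|K}$ wherever the pairs of $U$ lie. Offline sampling errors add in squares across layers, whereas biases add linearly. None of the terms carries a factor for the number of possible next states.

## 6 Special Cases

We evaluate (1) on four profiles.

**No offline data.** Here $\gamma=\min\{K,\sqrt{SAHK}\}$. For rewards $r_h\in[0,1]$, Theorem 2 gives expected regret $O(\sqrt{SAH^3K}\log(2SAHK))$ for all $K$. The high-probability bound of Zhang et al. (2024) has the same polynomial part, with the logarithm raised to the power $5/2$.

**Uniform data.** Let $N_x=N$ and $\Delta_x=\Delta$. An optimal $U$ is a union of layers, and the objective is concave in their number. Hence

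$$\gamma=\min\left\{K,\ \sqrt{SAHK},\ K\sqrt{H/N}+KH\Delta\right\}.$$

Zhang and Sinclair (2026, Appendix A.2.4) evaluate the tabular bound of Chen et al. (2022) as $\tilde O(K\sqrt{S/N}+K\Delta)$, with the horizon suppressed. Their own bound adds a purely online safeguard. Our rate has such a safeguard, has no factor $\sqrt S$ in the offline term, and is tight in $H$.

**A simulator with holes.** Suppose that the pairs of a set $U_0$ have no data, while all other pairs have unbiased data with $N_x\to\infty$. Then $\gamma\to\min\{K,\sqrt{|U_0|K}\}$. The size of the MDP affects the regret only through the logarithm.

**Uneven coverage.** Suppose that the data are unbiased and that the $j$-th pair of each layer has $j$ samples. For $K\le(SA)^2$, the best split learns about $\sqrt K$ pairs per layer online, and $\gamma\asymp\min\{K,\sqrt H\,K^{3/4}\}$.

## 7 Conclusion

We determined the minimax regret of tabular RL with biased offline data, up to one logarithmic factor, for every profile of sample sizes and bias bounds. The algorithm combines a pairwise minimum of confidence bounds with a rule that delays online updates until they are useful. Our results assume valid bias bounds, and the proof uses the independence of data across layers. It remains to remove the last logarithm, to treat transitions shared across layers, and to obtain gap-dependent bounds that grow only logarithmically in $K$.

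# Appendix

## A Technical Lemmas

**Lemma 1.** *Let $0<\theta\le1/2$, and let $f$ be a fixed function with values in $[0,2]$. Let $\hat p$ be the empirical law of $n\ge1$ independent draws from $p$.*

*(a) The variable $Z=\theta n\,(\mathcal E_\theta(\hat p,f)-\mathcal E_{2\theta}(p,f))$ satisfies $\mathbb E e^{Z/2}\le1$.*

*(b) With probability at least $1-e^{-L}$, we have $\mathbb E_pf\le\mathcal E_\theta(\hat p,f)+10L/(\theta n)$.*

*(c) If $\mathrm{TV}(p,q)\le\Delta$, then $|\mathbb E_pf-\mathbb E_qf|\le2\Delta$ and $\mathcal E_{2\theta}(q,f)\le\mathcal E_{2\theta}(p,f)+7\Delta$.*

*Proof.* We use the inequality $e^u\le1+u+u^2$ for $u\le1$.

(a) Let $y=\exp(\theta(f-\mathcal E_{2\theta}(p,f)))-1$, so that $y\le e-1$. By construction $\mathbb E_p(1+y)^2=1$, that is, $2\mathbb E_py+\mathbb E_py^2=0$. Hence

$$\mathbb E_pe^{y/2}\le1+\tfrac12\mathbb E_py+\tfrac14\mathbb E_py^2=1.$$

Let $y_1,\dots,y_n$ be the values of $y$ on the sample, with average $\bar y$. Then $Z=n\log(1+\bar y)\le\sum_iy_i$, and independence gives the claim.

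(b) If $n<10L$, the added term exceeds $2$ and the claim is trivial. Otherwise, let $y=\exp(\theta(f-\mathbb E_pf))-1\in(-1,e-1]$. The function

$$\frac{y-\log(1+y)}{y^2}=\int_0^1\frac{t}{1+ty}\,dt$$

is decreasing in $y$ and exceeds $1/5$ at $y=e-1$. Since $\mathbb E_p\log(1+y)=0$, we get $\mathbb E_py\ge\mathbb E_py^2/5$. Therefore

$$\mathbb E_pe^{-y/5}\le1-\tfrac15\mathbb E_py+\tfrac1{25}\mathbb E_py^2\le1.$$

By Markov's inequality, $\bar y\ge-5L/n\ge-1/2$ with probability at least $1-e^{-L}$. On this event,

$$\theta(\mathcal E_\theta(\hat p,f)-\mathbb E_pf)=\log(1+\bar y)\ge-10L/n.$$

(c) The first claim is immediate. For the second, note that $1\le e^{2\theta f}\le e^{4\theta}$. Thus

$$\mathcal E_{2\theta}(q,f)-\mathcal E_{2\theta}(p,f)\le\Delta\,\frac{e^{4\theta}-1}{2\theta}\le(e^2-1)\Delta\le7\Delta.\qquad\square$$

**Definition 3 (Surplus).** In a given episode of Algorithm 1, the surplus of $x\in\mathcal X_h$ is

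$$\kappa(x)=\big(Q(x)-\mathcal E_{2\theta}(P_x,f_{h+1})\big)_+.$$

The values $Q$ and $V_h$ lie in $[0,1]$. Hence $f_{h+1}\in[0,2]$ and $\kappa(x)\in[0,1]$.

**Lemma 2.** *Consider an episode with greedy policy $\pi$, and let $c=\min\{1,\sum_{h}\kappa(x_h)\}$. Conditionally on the past and on $s_1$,*

$$V_1(s_1)-V_1^\pi(s_1)\le3\theta+2\,\mathbb Ec.$$

*Proof.* Let $M_h=\sum_{i<h}(r_i+\kappa(x_i))+V_h(s_h)$ for $h\le H+1$. We have

$$V_h(s_h)=Q(x_h)\le\kappa(x_h)+\mathcal E_{2\theta}(P_{x_h},f_{h+1}).$$

So $e^{2\theta M_h}$ is a submartingale for the filtration generated by the trajectory up to $s_h$.

Let $\tau$ be the first $h\le H$ with $\sum_{i\le h}\kappa(x_i)\ge1$, and let $\tau=H+1$ if there is none. This is a stopping time, because $s_h$ determines $x_h$. Write $R=\sum_hr_h\le1$. If $\tau\le H$, then $c=1$ and $M_\tau\le R+2$. Otherwise $M_\tau=R+c$. In both cases $0\le M_\tau\le R+2c\le3$.

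Optional stopping and Hoeffding's lemma give

$$V_1(s_1)\le\frac1{2\theta}\log\mathbb Ee^{2\theta M_\tau}\le\mathbb EM_\tau+\frac{2\theta\cdot9}{8}\le V_1^\pi(s_1)+2\,\mathbb Ec+3\theta.\qquad\square$$

We next control the dependence between the data and the value functions. For each possible stage and each pair $x$, draw in advance a list of $K$ independent outcomes from $P_x$. The $n$-th visit to $x$ in that stage reveals the $n$-th entry. All lists are independent of each other and of the offline data. This construction does not change the law of the interaction.

Fix a stage value $\eta=2^i\eta_0$ with $\theta=L\eta\le1/2$. The *batches* of this stage are:

- the offline sample of each pair with $N_x\ge1$;
- entries $b,\dots,2b-1$ of the list of $x$, for each power of two $b$ with $N'_x(\eta)\le b\le(K+1)/2$.

These batches are independent and have deterministic sizes. There are at most $2mK\le\Lambda$ of them. For a batch $\beta$, write $|\beta|$ for its size, $\hat P_\beta$ for its empirical law, and $P_\beta$ for the law from which it is drawn.

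A *release sequence* is a sequence $\sigma$ of $t\ge0$ pairs in which no pair occurs more often than it has online batches. In particular, $t+1\le\Lambda$. Each prefix of $\sigma$ specifies the online batch held at every pair: the $j$-th smallest if the pair has occurred $j\ge1$ times, and none otherwise.

Applying Step 1 to the prefix of length $u$ defines functions $f^{\sigma,u}_{h+1}$, whether or not $\sigma$ occurs in the run. For fixed $\sigma$ and $u$, the function $f^{\sigma,u}_{h+1}$ depends only on batches in layers after $h$. For a batch $\beta$ in layer $h$, define

$$Y_\beta^\sigma=\Big(\max_{0\le u\le t}\theta|\beta|\big[\mathcal E_\theta(\hat P_\beta,f_{h+1}^{\sigma,u})-\mathcal E_{2\theta}(P_\beta,f_{h+1}^{\sigma,u})\big]-L\Big)_+.$$

**Lemma 3 (Good event).** *There is an event $\mathcal G$ of probability at least $1-\eta_0$ on which the following hold for every stage with $\theta\le1/2$.*

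*(a) In every episode of the stage, $V_h\ge V_h^*$ for all $h$.*

*(b) For every $t\ge0$ and every release sequence $\sigma$ of length $t$, we have $\sum_\beta Y_\beta^\sigma\le tL$.*

*Proof.* Fix a stage value, and recall that $e^{-L/2}=\Lambda^{-4}$.

(a) Apply Lemma 1(b) to each batch in each layer $h$, with the fixed function $f^*_{h+1}(r,s')=r+V^*_{h+1}(s')$. The total failure probability is at most $\Lambda^{-7}$. We have $10L/(\theta|\beta|)=10/(\eta|\beta|)$ and $Q^*(x)=\mathbb E_{P_x}f^*_{h+1}$.

Outside the failure event, both confidence bounds are therefore at least $Q^*(x)$ when evaluated at $f^*_{h+1}$. For the offline bound, this also uses Lemma 1(c). Since $\mathcal E_\theta$ is monotone in $f$ and $Q^*\le1$, backward induction gives $Q\ge Q^*$ and $V_h\ge V^*_h$.

(b) Fix $\sigma$ and condition on all batches in layers after $h$. The variables $Y_\beta^\sigma$ of those layers are then fixed, and the variables of layer $h$ are independent. By Lemma 1(a), each variable of layer $h$ satisfies

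$$\mathbb E\big[e^{Y_\beta^\sigma/2}\mid\text{layers after }h\big]\le1+(t+1)e^{-L/2}\le1+\Lambda^{-3}.$$

Integrating out layers $1,2,\dots,H$ in this order gives

$$\mathbb E\exp\Big(\tfrac12\sum_\beta Y_\beta^\sigma\Big)\le(1+\Lambda^{-3})^\Lambda\le2.$$

So (b) fails for this $\sigma$ with probability at most $2\Lambda^{-4t}$. There are at most $m^t$ sequences of length $t$. The total failure probability over $t\ge1$ is thus at most $\sum_{t\ge1}2(m\Lambda^{-4})^t\le2\Lambda^{-3}$.

For the empty sequence, Lemma 1(a) and a union bound show that all $Y_\beta^\sigma$ vanish, except with probability $\Lambda^{-3}$.

Each stage therefore fails with probability at most $4\Lambda^{-3}$. At most $\log_2(1/\eta_0)\le\Lambda$ stage values have $\theta\le1/2$. The overall failure probability is at most $4\Lambda^{-2}\le\eta_0$. $\square$

## B Proof of Theorem 1

Let $\bar\eta$ be the value of $\eta$ when the algorithm terminates. Let $I$ be the number of doublings, so that $\bar\eta=2^I\eta_0$. Steps 1 and 2 below hold for any $\eta_0\in(0,1]$.

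### Step 1. The total surplus of a stage

Work on $\mathcal G$, and fix a stage with $\theta=L\eta\le1/2$. Call an episode *regular* if it does not trigger a doubling. Let $n_x$ and $\Phi$ be the values after the regular episodes of the stage, so that $\Phi\le\eta^2K$.

Let $\sigma$ list the releases in these episodes in order, and let $t$ be its length. Every regular episode plans with a prefix of $\sigma$. Abbreviate $Y_\beta=Y^\sigma_\beta$ and $N_x'=N_x'(\eta)$.

A pair with a release has $n_x\ge N'_x$, so it contributes $1$ to $\Phi$. It has at most $\log_2(K+1)\le L$ releases. Hence

$$t\le L\Phi.\tag{3}$$

We split the visits to a pair $x$ in regular episodes into two cases.

**Case 1: no online batch has been released at $x$.** The first batch eligible for release has size less than $2N'_x$. There are thus at most $\min\{n_x,4N'_x\}$ such visits. Let $Y$ be the variable $Y_\beta$ of the offline batch of $x$, with $Y=0$ if $N_x=0$. We claim that

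$$\kappa(x)\le\frac1{N'_x}\Big(\frac{11}\eta+\frac Y\theta\Big).$$

If $N'_x=1$, this follows from $\kappa(x)\le1$ and $\eta\le1$. Otherwise $\omega_x(\eta)=1/(\eta N'_x)$ and $N_x\ge N'_x$. Using $Q\le\mathrm{UCB}^{\rm off}$, the definition of $Y$ and Lemma 1(c), we get

$$\kappa(x)\le\frac{L+Y}{\theta N_x}+\frac{10}{\eta N_x}+9\Delta_x\le11\,\omega_x(\eta)+\frac{Y}{\theta N'_x},$$

which proves the claim. These visits contribute a total surplus of at most

$$\frac{44}{\eta}\min\Big\{1,\frac{n_x}{N'_x}\Big\}+\frac{4Y}\theta.$$

**Case 2: the pair holds an online batch $\beta$ of size $b$.** Using $Q\le\mathrm{UCB}^{\rm on}$, we get

$$\kappa(x)\le\frac{L+Y_\beta}{\theta b}+\frac{10}{\eta b}=\frac1b\Big(\frac{11}\eta+\frac{Y_\beta}\theta\Big).$$

The batch is held for at most $2b$ visits. It contributes at most $22/\eta+2Y_\beta/\theta$.

Now sum the two cases, and apply Lemma 3(b) and (3). The total surplus of the regular episodes is at most

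$$\frac{44\Phi}\eta+\frac{22t}\eta+\frac4\theta\sum_\beta Y_\beta\le\frac{44\Phi+26t}{\eta}\le\frac{70L\Phi}{\eta}\le70L\eta K.\tag{4}$$

### Step 2. From surplus to regret

Let $\theta_k$ be the value of $\theta$ in episode $k$. If $\theta_k\le1/2$, let $c_k$ be the variable of Lemma 2. Otherwise set $c_k=0$, and note that the regret of the episode is at most $1\le3\theta_k$.

When $\theta_k\le1/2$, Lemma 3(a) gives $V_1^*\le V_1+\mathbf 1\{\mathcal G^c\}$. Lemma 2 then yields

$$\mathrm{Reg}(K)\le K\eta_0+\mathbb E\sum_{k=1}^K(3\theta_k+2c_k).$$

We have $\theta_k\le L\bar\eta$. The stage values sum to at most $2\bar\eta$, and exactly $I$ episodes are not regular. By (4),

$$\sum_kc_k\le140LK\bar\eta+I+K\,\mathbf 1\{\mathcal G^c\}.$$

Since $\eta_0\le\bar\eta$ and $L\ge1$, we conclude that

$$\mathrm{Reg}(K)\le286\,LK\,\mathbb E\bar\eta+2\,\mathbb EI.\tag{5}$$

### Step 3. The final accuracy

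Now take $\eta_0=1/K$. Then $I\le2^I=K\bar\eta$, so (5) gives $\mathrm{Reg}(K)\le300LK\,\mathbb E\bar\eta$.

Fix the $\eta$ and $U$ of the theorem. We have $\bar\eta=\eta_0+\sum\eta'$, where the sum runs over the stage values $\eta'$ that were doubled. The values with $\eta'<\eta$ contribute at most $2\eta$.

Consider a doubled stage with $\eta'\ge\eta$, and let $n'_x$ and $\Phi'$ be its final counts and potential. By (2), $1/(\eta'N'_x(\eta'))\le\omega_x(\eta')\le\omega_x(\eta)$. The doubling rule therefore gives

$$\eta'K<\frac{\Phi'}{\eta'}\le\frac{|U|}{\eta'}+\sum_{x\notin U}n'_x\,\omega_x(\eta).$$

Let $T_x$ be the number of visits to $x$ in the whole run. Counts are reset at each stage, so summing over stages gives

$$K\bar\eta\le1+2\eta K+\frac{2|U|}\eta+\sum_{x\notin U}T_x\,\omega_x(\eta).$$

Hence

$$\mathrm{Reg}(K)\le300L\Big[1+2\eta K+\frac{2|U|}\eta+\sum_{x\notin U}\mathbb E[T_x]\,\omega_x(\eta)\Big].\tag{6}$$

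### Step 4. Allocating the regret to pairs

Telescoping the Bellman equation gives $J^*-J(\pi)=\sum_xd^\pi(x)\,\mathrm{gap}(x)$. Since $\mathbb ET_x=\sum_k\mathbb E\,d^{\pi_k}(x)$, we have

$$\mathrm{Reg}(K)=\sum_x\mathbb E[T_x]\,\mathrm{gap}(x).$$

Subtract this identity from twice (6), and drop the nonpositive terms with $x\in U$. This gives

$$\mathrm{Reg}(K)\le600L\Big[1+2\eta K+\frac{2|U|}\eta+\sum_{x\notin U}\mathbb E[T_x]\Big(\omega_x(\eta)-\frac{\mathrm{gap}(x)}{600L}\Big)_+\Big].$$

Substituting $\mathbb ET_x=\sum_k\mathbb E\,d^{\pi_k}(x)$ and bounding each episode by the maximum over $\pi$ proves the theorem. $\square$

## C Proof of Theorem 2

If $\gamma=K$, both bounds are trivial. Otherwise, let $U$ attain the inner minimum in (1), and put

$$u=\frac{|U|}K,\qquad a=\sum_h\max_{x\in\mathcal X_h\setminus U}\frac1{N_x},\qquad b=\sum_h\max_{x\in\mathcal X_h\setminus U}\Delta_x.$$

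Let $g=\gamma/K=\sqrt u+\sqrt a+b$. This number is positive, since the $N_x$ are finite.

For the first bound, apply (6) with $\eta=g$. Each layer receives $K$ visits, so the bracket in (6) is at most

$$1+K\Big(2g+\frac{2u}g+\frac ag+b\Big)\le1+K(2g+2\sqrt u+\sqrt a+b)\le1+4\gamma.$$

For the second bound, take $\eta_0=g$. Throughout the first stage,

$$\Phi\le|U|+\sum_{x\notin U}n_x\Big(\frac1{N_x}+g\Delta_x\Big)\le K(u+a+gb)\le Kg^2.$$

No doubling occurs, so $I=0$ and $\bar\eta=g$. By (5), $\mathrm{Reg}(K)\le286L\gamma$, where now $L=8\log(2SAHK^2/\gamma)$. $\square$

## D Lower Bound for Hybrid RL: Proof of Theorem 3

Set $\eta=\gamma/(3K)\le1/3$ and $\varepsilon=\eta/12$.

### Step 1. Selecting poorly known pairs

Let $w_x=1/N_x+\eta\Delta_x\in(0,\infty]$. Within layer $h$, sort these numbers as $w_{(1)}\ge\dots\ge w_{(SA)}$. Define

$$D_h=\max_{1\le j\le SA}\min\{j,Kw_{(j)}\}>0,\qquad D=\sum_hD_h.$$

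By this definition, at least $D_h$ pairs of layer $h$ have $Kw_x\ge D_h$, and at most $D_h$ have $Kw_x>D_h$. Call the pairs with $Kw_x\ge D_h$ *selected*.

Let $U$ consist of the pairs with $Kw_x>D_h$, over all layers. Substituting this $U$ in (1) gives

$$3\eta\le2\sqrt{D/K}+\frac{D}{\eta K},$$

which forces $D\ge\eta^2K$. Put $p_h=D_h/(2D)$. Then $\sum_hp_h=1/2$ and $D_h\ge2\eta^2Kp_h$. Each selected pair in layer $h$ has $w_x\ge2\eta^2p_h$, and so

$$\Delta_x\ge\eta p_h\qquad\text{or}\qquad N_x\le\frac1{\eta^2p_h}.\tag{7}$$

In each layer, reserve a state $z_h$ that has the fewest selected pairs. In every other state, fix a *default* action, choosing one whose pair is not selected if possible. Call the remaining selected pairs *hard*.

Since $S,A\ge2$, each of these two operations removes at most half of the selected pairs. The number $j_h$ of hard pairs in layer $h$ is therefore at least $D_h/4>0$. We will only use the weaker bound

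$$j_h\ge D_h/6\ge\eta^2Kp_h/3.\tag{8}$$

### Step 2. Constructing the instances

Let $k_{h,s}$ be the number of hard pairs at $(h,s)$, and let $\rho_h(s)=k_{h,s}/j_h$. Call $(h,s)$ *live* if $k_{h,s}\ge1$. The initial distribution is $\rho_1$. Choose $z_{H+1}$ and $\rho_{H+1}$ arbitrarily.

At a state that is not live, every action pays $0$ and leads to $z_{h+1}$. At a live state, the pair $x$ behaves as follows.

- With probability $1-p_h$, it pays $0$ and the next state is drawn from $\rho_{h+1}$.
- With probability $p_h$, it *stops*: it pays a Bernoulli$(1/2+\alpha_x)$ reward and leads to $z_{h+1}$.

A trajectory stops at most once, so Condition 1 holds.

The advantages $\alpha_x$ are set by independent hidden variables $\xi_{h,s}$, one for each live state. With probability $1/2$, $\xi_{h,s}=0$. Otherwise, $\xi_{h,s}$ is a uniformly random hard pair at $(h,s)$. The default action has advantage $\varepsilon$. If $\xi_{h,s}\ne0$, the pair $\xi_{h,s}$ has advantage $2\varepsilon$. All other advantages are $0$.

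A hard pair in layer $h$ thus has two possible laws, $P^0$ and $P^1$, with advantages $0$ and $2\varepsilon$. They satisfy

$$\mathrm{TV}(P^0,P^1)\le2\varepsilon p_h\le\eta p_h,\qquad\mathrm{KL}(P^0\|P^1)\le-\frac{p_h}2\log(1-16\varepsilon^2)\le16\varepsilon^2p_h.$$

For a hard pair with $\Delta_x\ge\eta p_h$, set $P_x^{\rm off}=P^0$, whatever the hidden variables are. For every other pair, set $P_x^{\rm off}=P_x$. All bias bounds then hold. By (7), a hard pair whose offline law depends on the hidden variables has at most $1/(\eta^2p_h)$ offline samples.

### Step 3. The error at one state

Fix a live state $(h,s)$ and condition on all other hidden variables. Let $\mathbb P_0$ and $\mathbb P_x$ be the joint laws of the data and of $\hat\pi$ under $\xi_{h,s}=0$ and $\xi_{h,s}=x$. These two instances differ only at $x$. The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_x)\le16\varepsilon^2p_h\Big(\frac1{\eta^2p_h}+\mathbb E_0T_x\Big).$$

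The expected number of visits to $(h,s)$ is at most $Kk_{h,s}/j_h$. By (8), the average of $\mathbb E_0T_x$ over the $k_{h,s}$ hard pairs is at most $K/j_h\le3/(\eta^2p_h)$. The average divergence is therefore at most $64\varepsilon^2/\eta^2<1/2$. By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(\mathbb P_0,\mathbb P_x)$ is at most $1/2$.

Let $\ell_{h,s}\ge0$ be the largest advantage at $(h,s)$ minus the advantage of the action chosen by $\hat\pi$. Let $q$ be the probability under $\mathbb P_0$ that $\hat\pi$ chooses the default action there. When $\xi_{h,s}=0$, every other action loses $\varepsilon$. When $\xi_{h,s}\ne0$, the default action loses $\varepsilon$. Averaging over $\xi_{h,s}$, we obtain

$$\mathbb E\ell_{h,s}\ge\frac\varepsilon2(1-q)+\frac\varepsilon2\Big(q-\frac12\Big)=\frac\varepsilon4.$$

### Step 4. Summing over states

The law of the state sequence depends on neither the policy nor the hidden variables. Also, $\prod_{i<h}(1-p_i)\ge1-\sum_ip_i=1/2$. Averaging over the hidden variables gives

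$$\mathbb E[J^*-J(\hat\pi)]=\sum_h\Big(\prod_{i<h}(1-p_i)\Big)p_h\sum_s\rho_h(s)\,\mathbb E\ell_{h,s}\ge\frac12\cdot\frac12\cdot\frac\varepsilon4=\frac{\gamma}{576K}.$$

Some instance attains at least this average. For the regret bound, let $\hat\pi$ be drawn uniformly from $\pi_1,\dots,\pi_K$, so that $\mathbb E[J^*-J(\hat\pi)]=\mathrm{Reg}(K)/K$.

For the last assertion, run the construction on the first $H'=\lfloor H/2\rfloor$ layers, with $\gamma'$ in place of $\gamma$. In each of these layers, reserve the two states with the fewest selected pairs, and call them *good* and *bad*. In later layers, choose these two states arbitrarily. Since $S\ge3$, at least a third of the selected pairs remain before the defaults are fixed, so (8) still holds.

Good states lead to good states, and all other states that are not live lead to bad states. A stop now leads to the good state with probability $1/2+\alpha_x$, and to the bad state otherwise. The reward is $1$ at good states in layers after $H'$, and $0$ everywhere else.

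The divergence bounds are unchanged, and all value differences are multiplied by $H-H'\ge H/2$. The regret is therefore at least $H\gamma'/1152$. $\square$
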